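# Smallest exactly whitened samples from $\ell_p$-balls, with applications to gradient estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo estimators of gradients become exact on linear functions once their random directions are whitened, but the usual whitening changes the law of the directions. This study determines how many directions are needed for exact whitening to be compatible with the law. A *white sample* consists of $N$ dependent vectors, each uniform over the $\ell_p$-ball of $\mathbb R^d$, whose empirical second-moment matrix almost surely equals its expectation. It can exist only if $N\ge\rho_{d,p}$, the squared circumradius of the ball in isotropic position, and $\rho_{d,p}\sim\kappa_p d^{\max(1,2/p)}$. For fixed $p<\infty$ and large $d$, we prove that this condition is sufficient for every $N$ when $p\le2$, and for every multiple of four when $p>2$. In particular, the minimal size is $(d+1)(d+2)/2$ for the cross-polytope. For the cube it is $3d$ in every dimension. Sharp sizes follow for $\ell_p$-spherical laws with a uniform radius, and for unbiased equal-weight cubature of degree three.

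**Keywords:** Complete mixability; Dependent gradients; $\ell_p$-spherical distributions; Random tight frames; Stochastic quadrature.

**AMS:** 65C05, 65D32, 60E05, 52A23, 90C56.

## 1. Introduction

The gradient of a function $f$ of non-independent variables is $grad f=G^{-1}\nabla f$, where $G$ is the tensor metric of the variables ([1, 2]). It can be estimated by averaging difference quotients along $N$ random directions (see [3] for the Euclidean case). Lamboni [1] draws these directions from $\ell_p$-spherical laws or from $\ell_p$-balls.

The accurate numerical results of [1] come from Gram–Schmidt whitening, often with $N=d+1$, and the whitened directions no longer have the announced law. That paper closes by asking for empirically uncorrelated directions with $N\ll d$. This is impossible for reasons of rank, whereas mere decorrelation is easy for $N\ge 2d$: multiply one vector by the rows of a Hadamard matrix. The estimator, however, also needs the empirical variances to be right. This suggests a different question. *What is the smallest $N$ for which the directions can be exactly white while each has exactly the prescribed law?*

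The closest earlier work is that of Haber [4, 5]. He studied equal-weight quadrature formulas on the cube whose nodes are uniformly distributed and which are exact up to degree three, and he built such formulas from Hadamard matrices. Our elementary lower bounds, and the use of Hadamard signs, follow that line of work. Unbiased exact rules are available in great generality if random weights are allowed ([6, 7], [8, Lemma C.2]). For $p=2$, rotation invariance gives orthogonal directions and spherical designs ([9, 10]). Independent samples from convex bodies are only approximately white ([11, 12]). In dimension one, the question is that of complete mixability, which Wang and Wang [13] settled for monotone densities. We know of no sharp result in high dimensions for any $p\notin\{2,\infty\}$, where neither rotations nor independent coordinates are available.

This paper answers the question for every fixed $p$ and large $d$: exactly when $p\le2$ or $p=\infty$, and to within three vectors otherwise. Table 1 summarizes the results.

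| Law of each direction | Minimal size $N^*$ | Dimensions |
|---|---|---|
| ball, $p=1$ | $(d+1)(d+2)/2$ | large $d$ |
| ball, $1<p<2$ | $\lceil\rho_{d,p}\rceil\sim\kappa_pd^{2/p}$ | large $d$ |
| ball, $p=2$ (classical) | $d+2$ | all $d$ |
| ball, $2<p<\infty$ | $\rho_{d,p}\le N^*<\rho_{d,p}+4$, with $\rho_{d,p}\sim\kappa_pd$ | large $d$ |
| cube (compare [5]) | $3d$ | all $d$ |
| $\ell_p$-spherical law of [1, Theorem 1] | $\sim3\kappa_pd^{\max(1,2/p)}$ | $d\to\infty$ |

*Table 1: Minimal sizes of white samples. The constants are defined in (1).*

Section 2 relates white samples to gradient estimators. Section 3 states the intermediate results and then the main theorem. Section 4 gives explicit constructions, and Section 5 concludes. The longer proofs are in the appendices.

## 2. White samples and estimators of dependent gradients

### 2.1. Notation

Let $\tilde{\mathbf U}$ be uniform over the closed unit $\ell_p$-ball $\mathcal B_p\subset\mathbb R^d$, and let $\mathbf U=\tilde{\mathbf U}/\|\tilde{\mathbf U}\|_p$. Put

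$$\sigma_{d,p}^2:=\mathbb E\tilde U_1^2=\frac{\Gamma(3/p)\,\Gamma(1+d/p)}{\Gamma(1/p)\,\Gamma(1+(d+2)/p)},$$

$$\rho=\rho_{d,p}:=\frac{\max(1,d^{1-2/p})}{\sigma_{d,p}^2}\sim\kappa_p\,d^{\max(1,2/p)},\qquad \kappa_p:=\frac{\Gamma(1/p)}{p^{2/p}\,\Gamma(3/p)}.\tag{1}$$

For $p=\infty$ these formulas read $\sigma^2_{d,p}=1/3$, $\rho=3d$ and $\kappa_\infty=3$.

The spectral and nuclear norms are $\|\cdot\|_s$ and $\|\cdot\|_*$. As in [1], $f\in\mathcal H_2$ means that $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le M_2\|y-x\|_2^2$. Distances between laws are in total variation, and inequalities between measures hold setwise.

### 2.2. White samples

Let $\mathbf V$ be bounded with $\mathbb E\mathbf V\mathbf V^T=\sigma^2 I$. Let $\mathbf V_1,\dots,\mathbf V_N$ each have the law of $\mathbf V$, with arbitrary dependence. The sample is **white** if

$$S:=\frac1{N\sigma^2}\sum_{i=1}^N\mathbf V_i\mathbf V_i^T=I\quad\text{almost surely.}$$

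Denote by $N^*(\mathbf V)$ the least size of a white sample. The two-point estimator of [1] is

$$\widehat{grad f}(x)=\frac{G^{-1}(x)}{N\sigma^2}\sum_{i=1}^N\frac{f(x+h\mathbf V_i)-f(x-h\mathbf V_i)}{2h}\,\mathbf V_i .$$

Its expectation does not depend on the coupling, but its mean squared error (MSE) does.

**Proposition 1.** *(i) If the sample is white, then $N\ge\operatorname{ess\,sup}\|\mathbf V\|_2^2/\sigma^2$. In particular $N^*(\tilde{\mathbf U})\ge\rho$. Moreover, for $f\in\mathcal H_2$,*
$$\mathrm{MSE}\le\|G^{-1}(x)\|_s^2\,M_2^2h^2\,\mathbb E\|\mathbf V\|_2^4/\sigma^2 .$$

*(ii) Let $G=I$, and average the MSE over the $d$ functions $f(x)=x_j$. The average does not depend on $h$, and it vanishes only for white samples. It is at least $d/N-1$ for every coupling, and at least $(d-1)/N$ for independent directions.*

*Proof.* (i) The first claim follows from $\mathbf V_1\mathbf V_1^T\preceq N\sigma^2I$. The error of the estimator is $G^{-1}(N\sigma^2)^{-1}\sum r_i\mathbf V_i$ with $|r_i|\le M_2h\|\mathbf V_i\|_2^2$, and whiteness gives $\|\sum r_i\mathbf V_i\|_2^2\le N\sigma^2\sum r_i^2$.

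(ii) The average equals $d^{-1}\mathbb E\operatorname{tr}(S-I)^2=d^{-1}\mathbb E\operatorname{tr}S^2-1$, and $\operatorname{tr}S^2\ge(\operatorname{tr}S)^2/N$. Under independence it equals $N^{-1}(\mathbb E\|\mathbf V\|_2^4/(d\sigma^4)-1)$. ∎

**Remark 1.** Part (ii) is a standard computation. It shows that the MSE bounds stated in [1, Theorem 1] for $p>2$ cannot hold with constants independent of $d$. The first estimate of [1, Lemma 3] bounds $\mathbb E\|\mathbf U\|_2^2$ by a constant, whereas this moment is of order $d^{1-2/p}$. Those statements are not used here.

### 2.3. Known results used in the proofs

- **(R1)** ([14]) For every odd prime $\pi$ there is a Hadamard matrix of order $2(\pi+1)$.
- **(R2)** ([15, Theorem 1.1]) Every large odd integer $y$ is a sum of three primes, each within $y^{3/5}$ of $y/3$.
- **(R3)** ([13]) If a law has a nonincreasing density on $[a,b]$ and mean at least $a+(b-a)/q$, then $q$ variables with this law can be coupled to have a constant sum.
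- **(R4)** ([16]; see [17, Theorem 1]) There is an absolute constant $C$ with the following property. Let $\epsilon<1/3$, and take at least $C\log(1/\epsilon)$ independent uniform variables on $[-1,1]$. With probability at least $1-\epsilon$, every point of $[-\frac12,\frac12]$ is within $\epsilon$ of one of their subset sums.
- **(R5)** ([18]) $\tilde{\mathbf U}$ has the law of $g/(\|g\|_p^p+E)^{1/p}$, where the $g_j$ have density proportional to $e^{-|t|^p}$, $E$ is standard exponential, and all are independent.

## 3. Minimal size of white samples

In Sections 3.1–3.3 and Appendices A–G, $p\in[1,\infty)\setminus\{2\}$ is fixed and $d$ is large. The constants $c,C>0$ depend only on $p$ and may change from line to line.

Let $K=\mathcal B_p/\sigma_{d,p}$, with gauge $\|\cdot\|_K$ and uniform law $\mu$. Then $\int xx^Td\mu=I$ and $\max_K\|x\|_2^2=\rho$.

A *frame of level $t$* is a finite family $(x_i)$ with $\sum x_ix_i^T=tI$. The *mean law* of a random family is the law of a uniformly chosen member, after a uniformly random signed permutation of the coordinates. Write $[x]$ for the mean law of the single vector $x$. Reordering a frame, or applying one signed permutation to all its members, preserves its level. Hence a white sample exists if and only if $\mu$ is the mean law of a random frame of $N$ vectors and level $N$.

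The proof has three parts. Every typical point is placed, with high multiplicity, in a frame whose other members have nearly the right law. Every remaining point is placed in a frame whose other members have a controlled density. Duality then removes all errors.

### 3.1. Typical points

Let $\mathbf Z$ have independent coordinates of variance one with density proportional to $\exp(-c_p|t|^p)$, and let $\nu$ be the law of $|Z_1|$. Since $\kappa_p=(\mathbb E|Z_1|^p)^{2/p}$, we have $\kappa_p>1$ for $p>2$.

Let $q=2^\ell$ be the largest power of two not exceeding $\sqrt{\log d}$, and set

$$n=q2^q,\qquad t_*=q^{1/p}\log q,\qquad\delta=d^{-2/3},\qquad T(x)=\frac{\|x\|_2^2-d}{\sqrt d}.$$

We shall constantly use that $\log d=n^{o(1)}$ and $n=d^{o(1)}$.

The *cells* are the intervals $[jd^{-3/4},(j+1)d^{-3/4})$ that meet $[0,t_*]$. A vector $x$ is *regular* if $\|x\|_\infty^2\le\sqrt n$ and each cell $\mathcal I$ contains at least $(1-n^{-3})\,d\,\nu(\mathcal I)$ of the numbers $|x_j|$. The set of typical points is

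$$K_0=\{x\in K:\ |T(x)|\le\sqrt n,\ \text{ and }\theta x\text{ is regular whenever }|\theta-1|\le d^{-1/3}\}.$$

Let $\mu_0$ be the unnormalized restriction of $\mu$ to $K_0$.

**Lemma 1.** *(i) $\mu(|T|>t)\le Ce^{-t^c}$ for all $t>0$, and $\mu(K\setminus K_0)\le e^{-n^c}$.*

*(ii) The law of $T$ under $\mu$ has density at least $c$ on $[-1,1]$.*

*Proof.* See Appendix A. ∎

Identify the indices $a\in\{1,\dots,n\}$ with the pairs $(u,v)\in\mathbb F_2^q\times\mathbb F_2^\ell$, so that $a=1$ corresponds to $(0,0)$. Let $w_a$ be the Hamming weight of $v$, increased by one if $u\ne0$. Thus $w_1=0$ and $1\le w_a\le\ell+1$ for $a\ge2$.

A *jitter of size $\zeta$* replaces a real number $y$ by $\operatorname{sgn}(y)\sqrt{(y^2+\zeta\xi)_+}$, with $\xi$ uniform on $[-1,1]$. Let $P_a$ be the Markov kernel on $\mathbb R^d$ that adds to each coordinate an independent uniform variable on $[-w_a\delta,w_a\delta]$. For $a\in\{2,3\}$, the kernel then also applies a jitter of size $d^{-1/10}$ to the first coordinate.

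**Lemma 2.** *Let $X\sim\mu$.*

*(i) For $\theta\in[\frac12,2]$, each kernel $P_a$ changes the law of $\theta X$ by at most $d^{-c}$.*

*(ii) There is $\Lambda=(\log d)^C$ such that, whenever $\|I-A\|_*\le\tau$ and $d^{-2}\le\tau\le4$,*
$$\mathbb P\big(\|AX\|_K>(1+\tau\Lambda/d)\|X\|_K\big)\le d^{-10}.$$

*Proof.* See Appendix B. ∎

### 3.2. Balanced matrices

Put $k=n(1-(\ell+1)/q)$. Let $m_0=d$ if $p<2$, and $m_0=d/k+3d/n^2=(1+o(1))d/n$ if $p>2$. From now on, $\lambda$ denotes a number in $[1,1+d^{-4/5}]$.

An $n\times d$ matrix is *$\lambda$-balanced* if all its columns have squared norm $\lambda n$ and can be split into at most $m_0$ blocks, with the columns of each block pairwise orthogonal. Hadamard signs will later make different blocks orthogonal. For $p>2$, the blocks are modelled on the following random orthogonal design (see [19] for such designs).

**Lemma 3.** *Let $p>2$. There is a random $n\times k$ matrix $O$ with $O^TO=nI$ and $O^Tw=0$, whose rows have squared norm $k$. The law of each $|O_{aj}|$ is carried by $[0,t_*]$ and is at most $(1+n^{-3})\nu$.*

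*Proof.* See Appendix C. ∎

**Lemma 4.** *Let $x_1,\dots,x_n$ be regular vectors with $\sum\|x_a\|_2^2=\lambda nd$ and $|x_{2,1}|,|x_{3,1}|\ge d^{-1/30}$. There are random vectors $y_1=x_1,y_2,\dots,y_n$ such that:*

- *the law of $y_a$ is within $d^{-c}$ of $P_a(x_a,\cdot)$;*
- *with probability at least $1-d^{-c}$, suitable signed permutations of $y_1,\dots,y_n$ are the rows of a $\lambda$-balanced matrix.*

*Proof.* See Appendix D. ∎

### 3.3. Completing a point to a frame

Prescribing one member of a frame fixes the mean of $T$ over the other members. We allow for this with one correcting measure. A *corrector* is a signed measure $\psi$, invariant under signed permutations, such that

$$|\psi|\le C\mu_0,\qquad|\psi(K_0)|\le d^{-c},\qquad\int T\,d\psi\ge\tfrac12 .$$

**Lemma 5.** *Let $N$ be a multiple of four, with $N\ge\rho-4$ if $p>2$ and $N\ge\rho/3$ if $p<2$. There is a corrector $\psi$ such that the following hold for every $\lambda$.*

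*(i) For each $x\in K_0$, some random frame of $N$ vectors and level $\lambda N$ has mean law $\alpha[x]+(1-\alpha)\mu'$, where $\alpha=(1+o(1))/n$ and $\mu'\le(1+n^{-8})(\mu_0+s\psi)$ for some $|s|\le Cn^{-1/3}$.*

*(ii) Some random frame of $N$ vectors and level $\lambda N$ has mean law at most $(1+n^{-3})\mu$. It consists of $n$ groups of $(1+o(1))N/n$ vectors, and the vectors in a group differ only in the signs of their coordinates.*

*Proof.* See Appendix E. ∎

**Lemma 6.** *Let $\rho\le N\le3\rho$, with $N$ a multiple of four if $p>2$.*

*(i) There is a corrector $\psi$ with the following property. For each $x\in K_0$, some random frame of $N$ vectors and level $N$ has mean law $\alpha[x]+(1-\alpha)\mu'$, where $\alpha\ge1/(3n)$ does not depend on $x$, and $\mu'\le(1+n^{-2})(\mu_0+s\psi)$ for some $|s|\le1$.*

*(ii) Each $x$ with $\|x\|_K<1$ can be completed to a frame of level $N$ by $N-1$ random vectors whose mean law is at most $Ce^{4\Lambda}(1-\|x\|_K^2)^{-1/2}\mu$.*

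*Proof.* See Appendix F. ∎

### 3.4. Main results

**Theorem 1.** *Let $1\le p<\infty$. For $d\ge d_0(p)$, the uniform law over $\mathcal B_p$ has the following properties.*

*(i) If $p\le2$, a white sample of size $N$ exists if and only if $N\ge\rho_{d,p}$.*

*(ii) If $p>2$ and $N$ is a multiple of four, a white sample of size $N$ exists if and only if $N\ge\rho_{d,p}$.*

*Proof.* See Appendix G, and Proposition 2 for $p=2$. ∎

The analysis in [1] uses the law of $R_0\mathbf U$, and also considers $R_0\tilde{\mathbf U}$. Here $R_0$ is an independent radius, uniform on an interval starting at zero. Such a radius triples the cost.

**Corollary 1.** *For $1\le p\le\infty$ and $d\ge600$,*
$$\frac{3d}{d+2}\,\rho\le N^*(R_0\mathbf U)\le3N^*(\tilde{\mathbf U}),\qquad 3\rho\le N^*(R_0\tilde{\mathbf U})\le3N^*(\tilde{\mathbf U}).$$
*For fixed $p$, both sizes are therefore asymptotic to $3\kappa_pd^{\max(1,2/p)}$.*

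*Proof.* See Appendix H. ∎

By Proposition 1, these are the least numbers of directions for which some coupling gives an MSE of order $h^2$ for all $f\in\mathcal H_2$.

Theorem 1 also answers Haber's minimal-size problem in degree three on these bodies.

**Corollary 2.** *Let $N_3$ be the least number of random nodes, each uniform over $\mathcal B_p$, whose equal-weight average almost surely integrates all polynomials of degree at most three. Then $2\rho\le N_3\le2N^*(\tilde{\mathbf U})$. Thus $N_3<2\rho+8$ for large $d$. For $p=1$ and large $d$, $N_3=(d+1)(d+2)$. For the cube, $N_3=6d$ for all $d$.*

*Proof.* A white sample together with its negatives is such a rule. Conversely, let $t$ be the coordinate along a farthest point of $\mathcal B_p/\sigma_{d,p}$. On this body the polynomial $(\sqrt\rho+t)t^2$ is nonnegative, with mean $\sqrt\rho$ and essential supremum $2\rho^{3/2}$. Hence $N_3\sqrt\rho\ge2\rho^{3/2}$. The stated values follow from Theorem 1 and Proposition 2. ∎

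## 4. Computational issues

Theorem 1 is an existence result. For $p=2$ and $p=\infty$, optimal samples are easy to generate in every dimension. Both constructions rest on Archimedes' theorem: deleting two coordinates of a uniform point on a Euclidean sphere leaves a uniform point in a ball. The first construction is classical. The second needs no Hadamard matrix.

**Proposition 2.** *For every $d$, the Euclidean ball has white samples of all sizes $N\ge d+2$, and the cube has a white sample of size $3d$.*

*Proof.* For the ball, take a tight frame of $N$ unit vectors in $\mathbb R^{d+2}$ ([20]), apply a Haar rotation, and delete two coordinates.

For the cube, we split $\mathbb R^{3d}=(\mathbb R^d)^3$ into orthogonal three-dimensional subspaces $E_1,\dots,E_d$ whose projections have constant diagonal $1/d$. The real Fourier basis of $\mathbb R^d$ consists of one or two vectors $e$ with $e_i^2=1/d$, and of pairs $(c,s)$ with $c_i^2+s_i^2=2/d$. Each $e$ gives the span of $(e,0,0)$, $(0,e,0)$, $(0,0,e)$. Each pair gives two subspaces, one for each $\epsilon=\pm1$, spanned by
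$$(c,\epsilon s,0),\qquad(0,c,\epsilon s),\qquad(\epsilon s,0,c).$$
These six vectors are pairwise orthogonal, and each of the two projections has diagonal $(c_i^2+s_i^2)/2=1/d$.

Form a $3d\times d$ matrix with independent columns, the $j$th being uniform on the sphere of radius $\sqrt d$ in $E_j$. Each entry is uniform on $[-1,1]$, so each row is uniform over the cube. The Gram matrix of the columns is $dI=3d\,\sigma^2_{d,\infty}I$. ∎

## 5. Conclusion

In high dimensions, the size of a white sample from an $\ell_p$-ball is governed by one obstruction: the sample must have room for the longest vector of the ball. The cost is of order $d^{2/p}$ for $p<2$, and it is linear in $d$, with constant $\kappa_p$, for $p\ge2$. Below this threshold, no whitening procedure can preserve the law.

Several points remain open. For $2<p<\infty$, sizes not divisible by four are not covered. The dimension $d_0(p)$ given by the proof is very large, and the proof yields no efficient sampler. The $\ell_p$-sphere with a constant radius is not treated.

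## Appendix A. Proof of Lemma 1

(i) By (R5), we may write $X=\Theta\mathbf Z\sim\mu$. Here $\Theta^{-p}$ is a multiple of a Gamma$(1+d/p)$ variable and has mean $1+O(1/d)$. Hence $\mathbb P(|\Theta-1|>t/\sqrt d)\le Ce^{-ct^2}$ for $t\le\sqrt d$.

By the Marcinkiewicz–Zygmund inequality, $d^{-1/2}\sum(Z_j^2-1)$ has $L^r$-norm at most $Cr^3$ for $r\ge2$. This gives the tail bound on $T$ for $t\le\sqrt d$. Since $|T|\le Cd^2$ on $K$, the bound holds for all $t$ after decreasing $c$. Also, $\mathbb P(\|\mathbf Z\|_\infty^2>\sqrt n/2)\le Cd\exp(-cn^{p/4})$.

On $[0,2t_*]$, the density of $\nu$ is at least $d^{-o(1)}$, and its logarithmic derivative is at most $d^{o(1)}$ in absolute value. Cut this range into intervals of length $d^{-9/10}$. By Chernoff's bound, with probability $1-e^{-d^c}$, each contains at least $1-n^{-4}$ times its expected number of the $|Z_j|$.

A cell $\mathcal I$ dilated by a factor $1+O(d^{-1/3})$ contains a union of these intervals of mass at least $(1-d^{-1/10})\nu(\mathcal I)$. Therefore $X\in K_0$ with probability at least $1-e^{-n^c}$.

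(ii) Condition on the norms $r_i=\|(X_{2i-1},X_{2i})\|_p$, and on $X_d$ if $d$ is odd. The pairs become independent, with squared Euclidean norms
$$r_i^2\big(B_i^{2/p}+(1-B_i)^{2/p}\big),\qquad B_i\sim\mathrm{Beta}(1/p,1/p).$$
As $p\ne2$, the bracket has a nonvanishing derivative on $[\frac18,\frac14]$. So, when $r_i\in[1,2]$, this law is a mixture that gives a fixed positive weight to a uniform law on an interval of fixed length.

By the law of large numbers, with probability $1-o(1)$ at least $\lfloor cd\rfloor$ pairs are drawn from their uniform component. On that event, $T=T'+T''$ with independent terms, where $T''$ is $d^{-1/2}$ times a sum of $\lfloor cd\rfloor$ i.i.d. centred uniform variables.

The density of $T''$ converges uniformly to a Gaussian density. The variables $T'$ are tight, because $T$ and $T''$ are. The lower bound follows. ∎

## Appendix B. Proof of Lemma 2

We use three elementary facts. First, for real $y,t$,

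$$|y+t|^p-|y|^p\le p\operatorname{sgn}(y)|y|^{p-1}t+Ct^2(|y|+|t|)^{p-2}.\tag{2}$$

This is Taylor's formula if $|t|\le|y|/2$, and otherwise every term is $O(|t|^p)$. The last term increases with $|t|$.

Second, $X_1$ and $Z_1$ are log-concave with variance one, so they have bounded densities and moments. For either of them, denoted by $Y$, and $0<b\le8$,

$$\mathbb E(|Y|+b)^{p-2}\le C\log(2+1/b).\tag{3}$$

Third:

**(J)** *A jitter of size $\zeta$ changes the uniform law on an interval of length $l$ by at most $2\sqrt\zeta/l$.*

Indeed, on either side of zero, the square of the variable has a monotone density on an interval. A shift by at most $\zeta$ therefore costs at most the mass of an interval of length $\zeta$, which is at most $\sqrt\zeta/l$.

(i) Divide by $\theta$, and let $\eta$ be the additive noise. By (2) and (3), the positive part of $\|X+\eta\|_p^p-\|X\|_p^p$ has expectation at most $d^{o(1)}(\delta\sqrt d+\delta^2d)=d^{-1/6+o(1)}$.

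We have $K=\{\|x\|_p^p\le D\}$ with $D\asymp d$, and $\mu(\|x\|_p^p>D-t)=1-(1-t/D)^{d/p}\le Ct$. Hence $\mathbb P(X+\eta\notin K)\le d^{-c}$. Since $X+\eta$ has density at most $1/\operatorname{vol}K$, this probability bounds its distance to $\mu$.

Given the other coordinates, $X_1$ is uniform on a symmetric interval. By (J), the jitter changes $\mu$ by at most $\mathbb P(X_1^2\le4d^{-1/10})\le d^{-c}$. The two errors add.

(ii) By homogeneity, we may replace $X$ by $\mathbf Z$. Write $E=I-A=\sum_l\alpha_le_lf_l^T$, with at most $d$ terms, unit vectors $e_l,f_l$, and $\alpha_l\ge0$ of sum at most $\tau$. Let $b_j$ be $\tau/\sqrt d$ plus the Euclidean norm of the $j$th row of $E$. Then $\sum b_j^2\le4\tau^2$.

Apply Hoeffding's inequality to the signs of the $Z_j$. With probability $1-d^{-11}$, all the quantities
$$\|\mathbf Z\|_\infty,\qquad|\langle\mathbf Z,f_l\rangle|,\qquad|\langle\operatorname{sgn}(\mathbf Z)|\mathbf Z|^{p-1},e_l\rangle|,\qquad|(E\mathbf Z)_j|/b_j$$
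are at most $\Lambda_0=(\log d)^C$.

Now sum (2) over $j$, with $y=Z_j$ and $t=-(E\mathbf Z)_j$. The linear terms contribute at most $p\tau\Lambda_0^2$. If $p>2$, the remainders contribute at most $C\tau\Lambda_0^p$. If $p<2$, they contribute at most
$$C\Lambda_0^2\sum_jb_j^2(|Z_j|+b_j)^{p-2}.$$
The summands are independent and bounded by $b_j^p\le C\tau$. By (3), their total mean is at most $C\tau\log d$. By Bernstein's inequality, the sum is at most $C\tau\log d$ with probability $1-d^{-11}$.

Finally, $\|\mathbf Z\|_p^p\ge cd$ with probability $1-e^{-cd}$, and the claim follows. ∎

## Appendix C. Proof of Lemma 3

The integral $\int_{t_*}^\infty t^2d\nu$ is smaller than any fixed power of $1/n$. Choose $t_0<1$ such that $\int_0^{t_0}(1-t^2)d\nu=\int_{t_*}^\infty(t^2-1)d\nu$, and let $\nu'$ be $\nu$ conditioned on $[t_0,t_*]$. Then $\nu'$ has second moment one, and $\nu'\le(1+n^{-3})\nu$.

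Under $\nu'$, the square has a decreasing density on $[t_0^2,t_*^2]$. Since $p>2$, we have $t_0^2+t_*^2/q\le1$. By (R3), there are $t_1,\dots,t_q\sim\nu'$ with $\sum t_i^2=q$.

Define a matrix $F$ indexed by $\mathbb F_2^q$ by $F_{u,u+e_i}=(-1)^{u_1+\dots+u_{i-1}}t_i$, with all other entries zero. It is a linear combination of $q$ anticommuting symmetric involutions, so $F^TF=qI$.

Enumerate $\mathbb F_2^\ell$ as $\iota_1,\dots,\iota_q$, and give $u$ the colour $\sum u_i\iota_i$. Each colour class has $2^q/q$ elements, and the $q$ neighbours $u+e_i$ of any $u$ have distinct colours. Let $B$ be block diagonal, with a Sylvester–Hadamard matrix on each colour class. Every entry of $FB$ is then some $\pm t_i$, and $(FB)^TFB=2^qI$.

Let $H$ be the $q\times(q-\ell-1)$ matrix of the Walsh characters of $\mathbb F_2^\ell$ of degree at least two, and set $O=FB\otimes H$. For each $u$, the function $v\mapsto w_{(u,v)}$ has Walsh degree at most one, so $O^Tw=0$. The other properties are immediate. ∎

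## Appendix D. Proof of Lemma 4

We rearrange each row by signed permutations, which are undone at the end.

**Step 1: large blocks.** If $p<2$, skip this step, call all coordinates *fresh*, and put $e=d$.

If $p>2$, take $J=\lfloor(1-n^{-2})d/k\rfloor$ independent copies of the matrix of Lemma 3. Every cell has $d\,\nu(\mathcal I)\ge d^{1/4-o(1)}$. By Chernoff's bound, we can fix a realization in which, for all $a$ and $\mathcal I$, the $a$th rows together have at most $(1-n^{-2}/2)\,d\,\nu(\mathcal I)$ entries with absolute value in $\mathcal I$.

By regularity, these entries can be matched to distinct coordinates of $x_a$, other than the first, lying in the same cells. Change signs so that matched entries agree in sign. The $e_0=d-Jk\sim d/n^2$ unmatched coordinates of each row are called *fresh*. At least $d\,\nu(\mathcal I)/(3n^2)$ of them lie in each cell.

Consider one copy $O$, with rows $o_a$. Let $\omega_a\in\mathbb R^k$ be the matched part of $x_a$, so that $\|\omega_a-o_a\|_\infty\le d^{-3/4}$. For $z\in[-1,1]^k$, the relations $O^Tw=0$ and $w_1=0$ give
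$$S(z):=\sum_{a\ge2}(o_a+w_a\delta z)(o_a+w_a\delta z)^T=nI-o_1o_1^T+\delta^2\|w\|_2^2\,zz^T\succeq(n-k)I .$$
Put
$$\tilde\omega_a(z)=(\lambda nI-\omega_1\omega_1^T)^{1/2}S(z)^{-1/2}(o_a+w_a\delta z),\qquad a\ge2 .$$
The matrix with rows $\omega_1,\tilde\omega_2(z),\dots,\tilde\omega_n(z)$ has orthogonal columns of squared norm $\lambda n$.

The product of the two matrix roots is within $d^{-3/4+o(1)}$ of $I$ in $C^1$-norm. Hence
$$\tilde\omega_a(z)=\omega_a+w_a\delta\,(z+f_a(z)),\qquad\|f_a\|_{C^1}\le\epsilon=d^{-1/12+o(1)}.$$
The map $z\mapsto z+f_a(z)$ is injective, has Jacobian $1+O(k\epsilon)$, and sends $[-1+\epsilon,1-\epsilon]^k$ into $[-1,1]^k$. For uniform $z$, the law of $\tilde\omega_a(z)$ is therefore within $O(k\epsilon)$ of the uniform law on $\omega_a+w_a\delta[-1,1]^k$.

By maximal coupling, replace each $\omega_a$, $a\ge2$, by a vector that is exactly uniform on this cube. This can be done so that all the replacements equal the $\tilde\omega_a(z)$ with probability at least $1-d^{-1/13}$. In that case the block *succeeds*.

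Treat the blocks independently, and set the successful ones aside. Let $e$ be the number of remaining entries in each row. By Markov's inequality, $e\le2e_0\le3d/n^2$ with probability $1-d^{-c}$. The remaining entries will form $e$ blocks of one column each, so there are at most $m_0$ blocks in all.

**Step 2: nearly equal column norms.** Add an independent uniform variable on $[-w_a\delta,w_a\delta]$ to each fresh coordinate of row $a$. Each row has now received exactly the additive noise of $P_a$.

Let $\Delta$ be the total change, so far, in the sum of all squared entries. We always have $|\Delta|\le d^{1/3+o(1)}$. The contribution of each row has mean and variance at most $d^{-1/3+o(1)}$. Hence $|\Delta|\le d^{-1/7}$ with probability $1-d^{-c}$.

Put the $e$ remaining entries of each row in an independent uniformly random order. This gives an $n\times e$ matrix $Y$. In rows 2 and 3, swap the first coordinate of the original vector into column $e$. The *defects* $\varepsilon_j=\sum_aY_{aj}^2-\lambda n$ sum to $\Delta$.

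Split the rows $4,\dots,n$ into three nearly equal sets $\mathcal R_0,\mathcal R_1,\mathcal R_2$. Condition on an outcome of Step 1, with $e\le2e_0$ if $p>2$. The rows are then independent. We claim that the following hold with probability $1-d^{-c}$.

- **(a)** Every column has two fresh entries in rows of $\mathcal R_0$.
- **(b)** $|\varepsilon_j|\le n^{4/5}$ for all $j$.
- **(c)** For all $j\ne j'$ and $i\in\{1,2\}$, every point of $[-2n^{4/5},2n^{4/5}]$ is within $d^{-20}$ of a subset sum of the numbers $D_a=Y_{aj'}^2-Y_{aj}^2$, $a\in\mathcal R_i$.

Claim (a) holds because at least half of the entries in each row are fresh.

For (b), consider a column before the two swaps. Its squared entries are independent and bounded by $2\sqrt n$, and their means sum to $\lambda n+o(1)$. Bernstein's inequality bounds the probability of a deviation $n^{4/5}/2$ by $2\exp(-cn^{1/10})$. The swaps change a defect by at most $4\sqrt n$.

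For (c), note that every $t\in[1,2]$ is within $w_a\delta$ of at least $c\,e\,w_a\delta$ of the fresh values $|x_{a,l}|$, and that $e\delta\to\infty$. So $(|Y_{aj}|,|Y_{aj'}|)$ has density at least $c$ on $[1,2]^2$. The law of $D_a$ therefore has a component of fixed weight that is uniform on $[-1,1]$. With probability $1-e^{-cn}$, at least $cn$ of the $D_a$ are drawn from this component.

Apply (R4), with $\epsilon=d^{-20}$, to half of these variables. In the other half, with probability $1-e^{-cn}$, the positive terms sum to at least $cn$ and the negative terms to at most $-cn$. Their partial sums then come within $\frac12$ of every target. A union bound over $j,j',i$ proves (c).

Now reorder the first $e-1$ columns so that all partial sums of their defects are at most $n^{4/5}+1$ in absolute value. For this, always choose a defect whose sign is opposite to that of the current sum, as long as one is left.

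For $j=1,\dots,e-1$ in turn, exchange entries between columns $j$ and $j+1$ in a subset of the rows. Use rows of $\mathcal R_1$ for odd $j$ and rows of $\mathcal R_2$ for even $j$. The entries concerned have not been exchanged before. By (c), the subset can thus be chosen to reduce $|\varepsilon_j|$ to at most $d^{-20}$. At the end, $|\varepsilon_e|\le2d^{-1/7}$.

**Step 3: exact column norms.** In each column $j<e$, designate the first two fresh entries lying in rows of $\mathcal R_0$, and put $\zeta_j=d^{-10}$. In column $e$, designate the entries of rows 2 and 3, and put $\zeta_e=d^{-1/10}$.

Let the $\xi_j$ be independent and uniform on $[-1,1]$. Add $\zeta_j\xi_j$ to the square of the first designated entry, and add $-\zeta_j\xi_j-\varepsilon_j$ to the square of the second. Keep the signs, and replace negative squares by zero. If one of the earlier events failed, do the same without the terms $\varepsilon_j$, skipping columns that lack designated entries.

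In rows 2 and 3, no negative square occurs, by the hypothesis on $x_{2,1}$ and $x_{3,1}$. In the other rows, one occurs with probability at most $Cd\cdot d^{-5}/\delta$. So all defects vanish with probability $1-d^{-c}$.

It remains to check the laws. The $\varepsilon_j$ are independent of the $\xi_j$, and a row has at most one designated entry per column. Dropping the terms $\varepsilon_j$ therefore changes the law of a row by at most $\sum_j|\varepsilon_j|/\zeta_j\le d^{-c}$. Once they are dropped, rows 2 and 3 have exactly the laws $P_a(x_a,\cdot)$.

A row of $\mathcal R_0$ receives additional jitters of size $d^{-10}$ on some fresh coordinates. These coordinates were selected independently of their noise. By (J), the jitters change the law of the row by at most $d\cdot d^{-5}/\delta$. ∎

## Appendix E. Proof of Lemma 5

**Step 1: multiplicities.** Put $y=N/(2n)\ge d^{1-o(1)}$. By (R2), there is a prime $\pi=y+O(y^{3/5})$. The integer $N/2-n-(n-3)\pi$ is odd and equals $3y+O(ny^{3/5})$. Write it as $\pi_2+\pi_3+\pi_4$ using (R2), and put $\pi_a=\pi$ for the other indices $a$.

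Set $m_a=2(\pi_a+1)$ and $\theta_a=\sqrt{nm_a/N}$. Then
$$\sum_am_a=N,\qquad|\theta_a-1|\le d^{-1/3},\qquad m_a\ge m_0 .$$
The last inequality uses $\kappa_p>1$ if $p>2$, and $2/p>1$ if $p<2$.

Suppose that $\theta_1z_1,\dots,\theta_nz_n$ are the rows of a $\lambda$-balanced matrix, and let $b(j)$ be the block of column $j$. Take Hadamard matrices $H^{(a)}$ of order $m_a$ from (R1), and form the $N$ vectors
$$\big(H^{(a)}_{i,b(j)}\,z_{a,j}\big)_{j\le d},\qquad 1\le a\le n,\quad 1\le i\le m_a .\tag{4}$$
The $(j,j')$ entry of the sum of their outer products is zero if $b(j)\ne b(j')$. Otherwise it equals $\sum_am_az_{a,j}z_{a,j'}=\lambda N\,1_{j=j'}$. So (4) is a frame of level $\lambda N$.

**Step 2: the trace.** Put $x_1=x$. To apply Lemma 4 to the vectors $\theta_ax_a$, we need
$$\sum_a\theta_a^2\,T(x_a)=(\lambda-1)n\sqrt d .\tag{5}$$

By Lemma 1(ii), we can reweight $\mu$ by functions of $T$ to obtain laws $\mu^+,\mu^-\le C_0\mu$, under which $T$ is uniform on $[0,1]$ and on $[-1,0]$ respectively. Put $n_1=2\lfloor n/(4C_0)\rfloor$ and $\beta=n_1/(n-4)$. Then
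$$\mu=\tfrac\beta2(\mu^++\mu^-)+(1-\beta)\mu^*,$$
where $\mu^*\le2\mu$ is a law under which $T$ is centred.

Independently draw $x_2,x_3,x_4$ from $\mu$, and $n-4-n_1$ of the other vectors from $\mu^*$. The last $n_1$ vectors share the same $\theta_a$, so (5) prescribes the sum $b$ of their $T$-values. By Lemma 1(i) and the Marcinkiewicz–Zygmund inequality, $|b|\le n^{2/3}$ with probability at least $1-n^{-10}$. If this fails, replace $b$ by zero.

Choose the last $n_1$ values of $T$ in pairs, using a new uniform variable $t\in[0,1]$ for each pair. The first pair is $(t,\{b-t\})$, where the braces denote the fractional part. What remains of $b$ is an integer of absolute value at most $n^{2/3}+2$. Produce it with pairs $(t,1-t)$ or with pairs $(-t,t-1)$, according to its sign. Let all the other pairs be $(t,-t)$.

Draw the corresponding vectors from $\mu$ conditioned on these values of $T$. Given the types of the pairs after the first, each of their vectors has law $\mu^+$ or $\mu^-$. Both vectors of the first pair have law $\mu^+$. After a random permutation of $x_5,\dots,x_n$, each of these vectors has law $\mu+s'(\mu^+-\mu^-)$, with $|s'|\le Cn^{-1/3}$.

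**Step 3: proof of (i).** The vectors $\theta_ax_a$ satisfy the hypotheses of Lemma 4 with probability $1-O(n^{-10})$. Let $y_a$ be the output of that lemma. If the hypotheses fail, draw $y_a$ directly from $P_a(\theta_ax_a,\cdot)$. Put $z_a=y_a/\theta_a$. Let $\bar\mu$ be the mean law of $z_2,\dots,z_n$, counted with multiplicities $m_a$.

Let $Q$ be the following kernel: choose $a\ge5$ uniformly, multiply by $\theta_a$, apply $P_a$, divide by $\theta_a$, and apply a random signed permutation. By Lemma 2(i), $\bar\mu$ is within $d^{-c}$ of $\mu+s(Q\mu^+-Q\mu^-)$ for some $|s|\le Cn^{-1/3}$. Define
$$\psi=\min(Q\mu^+,C_0\mu_0)-\min(Q\mu^-,C_0\mu_0).$$
This measure depends on neither $x$ nor $\lambda$.

We have $Q\mu^\pm\le C_0Q\mu$, and $Q\mu$ is within $d^{-c}$ of $\mu_0$. So each minimum removes mass at most $d^{-c}$. On $\{|T|\le1\}$, the kernel $Q$ changes $T$ by at most $d^{-1/6+o(1)}$. Hence $\int T\,d\psi=1+o(1)$, and $\psi$ is a corrector. Moreover, $\bar\mu$ is within $d^{-c}$ of the positive measure $\mu_0+s\psi$.

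Let $g$ be the density of $\min(\bar\mu,\mu_0+s\psi)$ with respect to $\bar\mu$. Reject the outcome if no balanced matrix was obtained. Otherwise accept it with probability $\prod_{a\ge2}g(z_a)$. The total probability of rejection is $O(n^{-10}+nd^{-c})$. Conditionally on acceptance, the frame (4) built from the balanced matrix satisfies (i), with $\alpha=m_1/N$.

**Step 4: proof of (ii).** The construction is measurable in $x$, so we may draw $x$ from $\mu_0/\mu(K_0)$. The resulting mean law $\mu''$ satisfies $\mu''\le(1+n^{-8})(\mu_0+s\psi)$ for some $|s|\le Cn^{-1/3}$.

The difference of the two sides has mass at most $2n^{-8}$. It is carried by $K_0$, where $|T|\le\sqrt n$. Also, $\int T\,d\mu''=(\lambda-1)\sqrt d\le d^{-3/10}$, and $|\int T\,d\mu_0|\le d^{-1}$ by Lemma 1. Integrating $T$ thus gives $|s|\le n^{-7}$, and (ii) follows. ∎

## Appendix F. Proof of Lemma 6

Frames from Lemma 5 are taken after a common random signed permutation. Their mean law is then the average law of their members.

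To *insert* a vector $v$, with $\|v\|_2^2<t$, into a frame of level $t$, multiply every member by $A_v=(I-vv^T/t)^{1/2}$ and append $v$. The level is unchanged. Moreover,
$$\det A_v=(1-\|v\|_2^2/t)^{1/2},\qquad\|I-A_v\|_*\le\|v\|_2^2/t .$$
Since the $A_v$ are contractions, the bounds on $\|I-A_v\|_*$ add under composition.

(i) For $p>2$, this is Lemma 5(i). Let $p<2$, and write $N=N_1+N_2+r$, where $0\le r\le3$ and $N_1,N_2$ are multiples of four differing by at most four. Lemma 5(i) gives a frame of $N_1$ vectors and level $N_1$, containing at least $N/(3n)$ signed permutations of $x$. It suffices to adjoin a frame of $N_2+r$ vectors and level $N_2+r$ whose mean law is at most $(1+n^{-2})\mu_0$.

Take the frame of Lemma 5(ii) with $N_2$ vectors and level $N_2+r$. Insert $r$ independent vectors with law $\mu_0/\mu(K_0)$. Every resulting vector has the form $Ay$, where $A$ is independent of $y$ and
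$$\|I-A\|_*\le\tau:=Cd/N\le d^{-c},\qquad\det A\ge1-\tau .$$
The vectors $y$ have mean law at most $(1+n^{-3})\mu$. The new mean law therefore has density at most $(1+2n^{-3})/\operatorname{vol}K$.

The gauges $\|y\|_K$ take at most $n+3$ values, one for each group or inserted vector, and $\mu(\|y\|_K>1-\tau\Lambda/d)\le\tau\Lambda$. So all these gauges are at most $1-\tau\Lambda/d$, except with probability $Cn^2\tau\Lambda\le d^{-c}$. By Lemma 2(ii) and $N\le Cd^2$, all the vectors $Ay$ then lie in $K$ with probability $1-d^{-c}$.

By the density bound, one of them lies in $K\setminus K_0$ with probability at most $2Ne^{-n^c}$. Conditioning on all of them lying in $K_0$ gives the required frame.

(ii) Write $N=N'+r$, with $N'$ a multiple of four and $1\le r\le4$. Put $\theta=(1+4\Lambda/d)^{-1}$. Take the frame of Lemma 5(ii) with $N'$ vectors and $\lambda=N/(\theta^2N')$, and multiply it by $\theta$. Its level is $N$.

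Insert $\theta v_1,\dots,\theta v_{r-1}$, where the $v_l$ are independent with law $\mu_0/\mu(K_0)$. Finally insert $x$. These insertions are allowed because
$$\|v_l\|_2^2\le(1+o(1))d\le(1-c)N,\qquad\|x\|_2^2\le\rho\|x\|_K^2\le N\|x\|_K^2 .$$

Every member other than $x$ has the form $\theta Ay$, where $A$ is independent of $y$ and
$$\|I-A\|_*\le4,\qquad\det A\ge c\,(1-\|x\|_K^2)^{1/2}.$$
The vectors $y$ have mean law at most $2\mu$. By Lemma 2(ii), all members lie in $K$ with probability at least $\frac12$. Condition on this event, and use $\theta^{-d}\le e^{4\Lambda}$. ∎

## Appendix G. Proof of Theorem 1

Necessity is Proposition 1. For sufficiency, let $p\ne2$. Concatenations of white samples are white, so we may assume $\rho\le N\le3\rho$. We use the usual duality for marginal problems ([21]).

The frames of level $N$ in $K^N$ form a nonempty compact set. The mean laws of random frames in this set therefore form a weakly compact convex set. Suppose that it does not contain $\mu$. By the Hahn–Banach theorem, there is a continuous function $\phi$ on $K$, invariant under signed permutations, such that

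$$\sum_{i=1}^N\phi(x_i)\ge0\ \text{ for every frame of level }N\text{ in }K^N,\qquad\int\phi\,d\mu<0 .\tag{6}$$

Adding a multiple of $T$ to $\phi$ changes neither quantity in (6). We may thus assume that $\int\phi\,d\psi=0$, where $\psi$ is the corrector of Lemma 6(i). Put
$$\Phi=\int\phi\,d\mu_0,\qquad b=\sup_{K_0}\phi_-,\qquad \Phi_+=\int_K\phi_+\,d\mu .$$

**Typical points.** Let $x\in K_0$, and take $\alpha,\mu',s$ from Lemma 6(i). The measure $(1+n^{-2})(\mu_0+s\psi)-\mu'$ is positive, is carried by $K_0$, and has mass at most $2n^{-2}$. By (6),
$$-\alpha\phi(x)\le(1-\alpha)\int\phi\,d\mu'\le(1-\alpha)\big[(1+n^{-2})\Phi+2n^{-2}b\big].$$
If $b>0$, take the supremum over $x$. Since $\alpha\ge1/(3n)$, we obtain $\Phi>0$ and $b\le4n\Phi$. If $b=0$, then $\Phi\ge0$. In both cases,
$$\int\phi_+\,d\mu_0\le\Phi+b\le5n\Phi .\tag{7}$$

**Remaining points.** By (6) and Lemma 6(ii), every $x$ with $\|x\|_K<1$ satisfies
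$$\phi_-(x)\le CNe^{4\Lambda}(1-\|x\|_K^2)^{-1/2}\,\Phi_+ .$$
Under $\mu$, the gauge has density $d\,t^{d-1}$ on $[0,1]$, so $\int(1-\|x\|_K^2)^{-3/4}d\mu\le4d$. Hölder's inequality and Lemma 1 give
$$\int_{K\setminus K_0}\phi_-\,d\mu\le CNe^{4\Lambda}e^{-n^c/3}(4d)^{2/3}\,\Phi_+\le\frac{\Phi_+}{5n},\tag{8}$$
because $\Lambda$ and $\log d$ are both $n^{o(1)}$.

Combining (7) and (8),
$$\int\phi\,d\mu=\Phi+\int_{K\setminus K_0}\phi_+\,d\mu-\int_{K\setminus K_0}\phi_-\,d\mu\ge\frac{\Phi_+}{5n}-\frac{\Phi_+}{5n}=0 .$$
This contradicts (6). ∎

## Appendix H. Proof of Corollary 1

By scaling, let $R_0$ be uniform on $[0,1]$. Consider $\mathbf V=R\tilde{\mathbf U}$, where $R$ is an independent radius with essential supremum one. Proposition 1 gives $N^*(\mathbf V)\ge\rho/\mathbb ER^2$.

Suppose that three copies $R_1,R_2,R_3$ of $R$ can be coupled so that $\sum R_l^2$ is constant. Multiplying an independent white sample of $\tilde{\mathbf U}$ by each of them shows that $N^*(\mathbf V)\le3N^*(\tilde{\mathbf U})$.

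For $R=R_0$, take the absolute coordinates of a uniform point on the unit sphere of $\mathbb R^3$. This proves the bounds for $R_0\tilde{\mathbf U}$.

Next, let $R$ equal $1$ with probability $1/d$, and let it be uniform on $[0,1]$ otherwise. The norm $\|\tilde{\mathbf U}\|_p$ is independent of $\mathbf U$, and for every integer $j\ge0$,
$$\mathbb ER^j\ \mathbb E\|\tilde{\mathbf U}\|_p^j=\frac{d+j}{d(j+1)}\cdot\frac d{d+j}=\frac1{j+1}.$$
So $R\tilde{\mathbf U}$ has the law of $R_0\mathbf U$, and $\mathbb ER^2=(d+2)/(3d)$.

It remains to couple three copies of $R^2$. Let $t$ have the symmetric triangular density $\chi$ on $[0,2/d]$. With probability $3/d$, take $(1,t,2/d-t)$ in random order. This triple has the required sum $1+2/d$, and it uses up the atom at $1$.

The remaining part of the law of $R^2$ has density proportional to
$$\frac{1-1/d}{2\sqrt u}-\frac2d\,\chi(u),\qquad0<u\le1 .$$
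On $(0,2/d]$, the slope of this function is at most $-\frac14(1-1/d)(d/2)^{3/2}+2d$, which is negative for $d\ge600$. The function is therefore decreasing and positive on $(0,1]$. The mean of this part is again $(d+2)/(3d)\ge1/3$, so (R3) applies with $q=3$. ∎
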